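# Polylogarithmic-Time Clearing of Decentralized Many-to-One Matching Markets with Few Large Arms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In many-to-one matching markets, the number $M$ of agents can far exceed the number $K$ of arms. Deferred acceptance may take $\Omega(M)$ rounds even with three arms of equal capacity. We show that markets with few large arms can be cleared exponentially faster, without any central authority.

Let $L=\lceil M/S_{\min}\rceil$, where $S_{\min}$ is the smallest capacity. Our agents are anonymous, share a clock, know $K,M,L$, and observe only their own outcomes. If they know their own preferences, they reach the exact optimal stable matching with probability $1-\delta$ in $O(LK^8\log^7(KM)\log(1/\delta))$ rounds, for arbitrary strict rankings on both sides. If they must learn their preferences, and know a lower bound $\Delta$ on the reward gaps, $O(\max\{K,L\}\log(KM/\delta)/\Delta^2)$ further rounds suffice.

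For learning, we prove that the factor $L$ is necessary. We also prove that without a gap bound, logarithmic-regret algorithms must pay $\Omega(M\log T/\Delta^2)$ for small $\Delta$, even when $K=L=2$.

## KEYWORDS

Bandits; Stable Matching; Decentralized Algorithms; Fixed Points

## 1 INTRODUCTION

Labor platforms and admission systems often assign a very large population to a short list of employers or programs. Liu et al. [17] model learning in two-sided markets as competing bandits, in which agents repeatedly pull arms and arms accept the agents they prefer. Wang et al. [20] and Kong and Li [15] treat arms with several positions, assuming that the winners are observed. Zhang and Fang [22] remove this assumption. They use the influence graph to split the market into sub-markets and obtain optimal stable regret $O(\max\{K,M\}\log T/\Delta^2)$.

However, none of these works guarantees that the market settles in $o(M)$ rounds. One obstacle is communication, which usually begins by giving out indices. The other is deferred acceptance (DA) [10] itself, whose rejection chains may pass through the population one agent at a time. We ask whether linear time is unavoidable for algorithms with the following properties, adapted from [22].

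- **No identities and no platform.** All agents run the same program and exchange no messages.
- **Own feedback only.** An agent sees whether she was accepted, and her reward. Winners, cutoffs and numbers of applicants stay hidden.
- **Unrestricted priorities.** Each arm has its own private ranking. The fast distributed algorithms of [14] instead require common preferences.
- **The exact optimal stable matching.** Every agent must reach her optimal stable arm. The fast message-passing algorithms of [4, 9, 18] allow some blocking pairs.

We count the rounds in which the market does not play the optimal stable matching. This is the mismatch cost of [5]. It bounds both the optimal stable regret and the binary stable regret of [2]. It is much stricter than an agent's regret, which can be small during a long run of DA because she holds arms that she will later lose.

**Contribution.** We propose Sub-market Offers by sigNalling with Accept/Reject (SONAR). Let $L$ be the largest number of districts of an arm, in the sense of [22]. For example, $L\le K$ when capacities are equal and there is a seat for everyone.

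Suppose the agents share a clock and know $K,M,L$ and their own rankings. Then SONAR has all four properties and settles in $L\cdot\mathrm{poly}(K,\log M)$ rounds with high probability (Theorem 1). To our knowledge, no bound sublinear in $M$ was known even for $K=L=3$. The guarantee extends to bandit feedback when a gap bound is given (Theorem 2). Theorem 3 shows that both $L$ and the gap bound are needed for this extension. Our exponents are large, and the improvement concerns $M\gg K,L$. For one-to-one markets, see the communication lower bound of [11].

The proof has three parts. First, the optimal stable matching is local: looking $O(K)$ steps backwards in the influence graph suffices to settle part of it. Second, the resulting sub-market is solved by a fixed point that takes few aggregate queries to find. Third, anonymous agents can answer these queries exactly through their acceptances and rejections.

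Several ideas are borrowed. Cutoffs, monotone fixed points and envy-free matchings are standard [1, 8, 21], and a coordinator who already knows the market need only announce $K$ cutoffs [6]. Replacing a slow token process by a discounted $\ell_1$-contraction follows Haslebacher's treatment of ARRIVAL [12], and we use the contraction algorithm of [13]. Signalling by collisions appears in [3, 23], and sub-markets appear in [22, 23].

## 2 PREFERENCE STRUCTURE

There are $M\ge2$ agents and $K\ge2$ arms. Arm $k$ has a capacity $1\le S_k\le M$ and a strict ranking of all agents. Its first district $D_k$ consists of its top $S_k$ agents. Put $L=\max_k\lceil M/S_k\rceil$.

In each round every agent pulls one arm. Arm $k$ accepts its $S_k$ highest pullers, or all of them if there are fewer. Agent $j$ receives an independent reward in $[0,1]$ with mean $\mu_{jk}>0$ if $k$ accepts her, and zero if she is rejected. Her means are distinct and define her ranking. The *gap* is the smallest difference between two means of one agent.

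A matching is stable if no agent prefers to her assignment an arm that has a free seat or is matched to someone below her. The optimal stable matching $m^*$ is weakly preferred by all agents to every stable matching [10]. Let $Mis(T)$ be the expected number of rounds $t\le T$ whose accepted pairs differ from $m^*$. The regret $Reg^*(T,j)$ is agent $j$'s expected loss relative to playing $m^*$ throughout, so $Reg^*(T,j)\le Mis(T)$.

Agents have private coins. They know the round number, the arm labels and $K,M,L$. We count rounds, not local computation.

**Example 1.** Take three arms of capacity $S$. Let $S+1$ agents of type $a$ rank $1\succ2\succ3$, let $S$ agents of type $b$ rank $2\succ1\succ3$, and let $S-1$ others rank arm 3 first. Arm 1 prefers type $b$ to type $a$, and arm 2 does the opposite. In DA, an $a$ displaces a $b$, who displaces an $a$, and so on. One agent moves per round, for at least $2M/3$ rounds.

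Our algorithm records its progress through offers made by the arms.

**Definition 1 (State).** *An offer profile $U$ gives each arm $k$ a prefix $U_k\supseteq D_k$ of its ranking. Agent $j$ holds her favorite arm among those with $j\in U_k$, or nothing if there is none. Let $d_k(U)$ be the number of holders of $k$. The profile is feasible if $d_k(U)\le S_k$ for all $k$.*

*A state is a feasible profile with a division of the arms into open and closed ones, such that each closed arm is held by exactly the agents that $m^*$ assigns to it.*

An agent is *active* if she prefers some open arm to what she holds. Her *target* is her favorite open arm. Write $N$ for the set of active agents and $V_k=N\cap U_k$. The *queue* $Q_k$ is $N\setminus U_k$, ordered by arm $k$, if $k$ is open. It is empty if $k$ is closed.

**Lemma 1.** *(a) Under a feasible profile, every agent $j$ weakly prefers $m^*(j)$ to what she holds. (b) In a state, every inactive agent holds her assignment in $m^*$. (c) A feasible enlargement of the open arms' prefixes is again a state, and inactive agents stay inactive and keep what they hold.*

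*Proof.* (a) Enlarge the profile to a maximal feasible one. Each arm is then full or has made an offer to everyone, since otherwise it could make one more. So the holdings form a stable matching. No agent has lost from the enlargement, and $m^*$ is at least as good.

(b) If $m^*(j)$ were strictly better than what $j$ holds, it could be neither open nor closed.

(c) By (a), holders of closed arms cannot improve, so these arms keep the same holders. Inactive agents decline new offers from open arms. ∎

To *extend* $U_k$ by an initial segment of $Q_k$ means to take the shortest prefix containing both. The other agents added in this way are inactive, so they do not affect the holdings.

**Definition 2 (Levels and sub-market).** *Fix a state and a non-empty set $B_0\subseteq N$. Let $P_{k,r}$ consist of the active agents that $k$ ranks above the lowest member of $B_r\cap Q_k$. It is empty if there is no such member. Define*
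$$B_{r+1}=B_r\cup\bigcup_kP_{k,r}.$$
*Put $R=3K$. The window $W_k$ is the shortest initial segment of $Q_k$ containing $B_R\cap Q_k$, and $w_k=|W_k|$. For $c$ in the box $\prod_k\{0,\dots,w_k\}$, the profile $U(c)$ extends each $U_k$ by the first $c_k$ members of $W_k$.*

Each level takes one step backwards in the influence graph of [22]. Note that $W_k\subseteq B_{R+1}$. The sub-market is described by the map
$$F_k(c)=\min\{w_k,\;c_k+S_k-d_k(U(c))\}.$$

**Lemma 2.** *$F$ maps the box to itself, and, with $e_k$ denoting the unit vectors,*
$$F(c+e_k)-F(c)\in\{0,e_1,\dots,e_K\}.\tag{1}$$
*There is a greatest $c^*$ with $U(c^*)$ feasible, and it is the greatest fixed point of $F$.*

*Proof.* We have $d_k(U(c))\le d_k(U)+c_k\le S_k+c_k$, so $F_k(c)\ge0$.

Raising $c_k$ by one gives one active agent a new offer. The vector $c+S-d(U(c))$ changes by $e_k$ if she declines, by $e_l$ if she leaves arm $l$ for $k$, and by $0$ if she held nothing. Taking the minimum with $w$ preserves this property, which proves (1).

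Thus $F$ is monotone. Since $U(c)$ is feasible exactly when $F(c)\ge c$, Tarski's fixed point theorem gives the last claim. ∎

Agents beyond the windows receive no new offers in the sub-market. The next lemma shows that part of its solution is nevertheless correct for the whole market.

**Lemma 3 (Locality).** *Let $U'=U(c^*)$ and $\mathcal C_r=\{k\text{ open}:B_r\not\subseteq U'_k\}$.*

*(a) If $r\le R-2$ and $\mathcal C_r=\mathcal C_{r+2}$, then each arm of $\mathcal C_r$ is held under $U'$ by exactly its agents in $m^*$.*

*(b) Either some such $r$ has $\mathcal C_r\ne\emptyset$, or every agent of $B_K$ holds her target under $U'$.*

*Proof.* The sets $\mathcal C_r$ increase with $r$. If $\mathcal C_K$ is empty, every agent of $B_K$ has offers from all open arms. Otherwise, two consecutive sets among the $K+1$ non-empty sets $\mathcal C_K,\mathcal C_{K+2},\dots,\mathcal C_{3K}$ coincide. This proves (b).

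For (a), write $\mathcal C=\mathcal C_r$, and let $H$ be the set of holders of its arms under $U'$. For each $k\in\mathcal C$, some member of $B_r\cap W_k$ lies outside $U'_k$. Hence $c_k^*<w_k$, and the fixed point equation shows that $k$ is full. Its holders are above that member, so $H\cap N\subseteq B_{r+1}$.

We claim that $m^*(j)\in\mathcal C$ for all $j\in H$. This is clear if $j$ holds $m^*(j)$ under $U'$. Otherwise, by Lemma 1, $j\in N$ and $m^*(j)$ is an open arm that has made her no offer. That arm belongs to $\mathcal C_{r+1}=\mathcal C$. Since $|H|=\sum_{k\in\mathcal C}S_k$, it follows that $m^*$ assigns exactly $H$ to $\mathcal C$.

Form $U''$ by enlarging each $U'_k$, $k\in\mathcal C$, just enough to contain its agents in $m^*$. Those not already in $U'_k$ lie in $H\cap Q_k\subseteq B_{r+1}\cap Q_k\subseteq W_k$. So $U''=U(c'')$ for some $c''\ge c^*$ in the box, and
$$N\cap(U''_k\setminus U'_k)\subseteq B_{r+2}.$$

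Suppose that $j$ holds $k\in\mathcal C$ under $U''$. We first check that she weakly prefers $k$ to $m^*(j)$.

- If $j\in H$, then $U''$ offers her $m^*(j)$.
- If $j\notin H$, she has taken a new offer, so $j\in B_{r+2}$. Her assignment in $m^*$ is nothing, a closed arm, or an open arm outside $\mathcal C_{r+2}$. In each case it is available to her.

The preference cannot be strict. For $j\in U'_k$ this would contradict Lemma 1(a). For $j\in U''_k\setminus U'_k$, she would be above the lowest agent that $m^*$ assigns to $k$, contradicting stability. Thus $k=m^*(j)$.

Therefore no arm of $\mathcal C$ exceeds its capacity under $U''$. Other arms can only lose holders, so $U''$ is feasible. Maximality of $c^*$ gives $U''=U'$, and the preceding conclusion proves (a). ∎

To solve the sub-market quickly, we use the following theorem of Haslebacher et al. [13].

*If $f:[0,1]^K\to[0,1]^K$ satisfies $\|f(x)-f(y)\|_1\le(1-\gamma)\|x-y\|_1$ for all $x,y$, then a point with $\|f(x)-x\|_1\le\alpha$ can be found deterministically with $O(K^2(\log\frac1\alpha+\log\frac1\gamma))$ evaluations of $f$.*

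That algorithm is efficient in queries only. A polynomial-time alternative with a larger query bound is given in [7].

**Lemma 4.** *The exact point $c^*$ can be found deterministically with $O(K^3\log(KM))$ evaluations of $F$.*

*Proof.* Extend $F$ to $\{0,\dots,M\}^K$ by $F(c)=F(\min\{c,w\})$. This preserves (1) and the fixed points. For $x\in[0,M]^K$ and $\theta$ uniform in $[0,1)$, put
$$v=\lfloor x+\theta\mathbf 1\rfloor,\qquad \bar F(x)=\mathbb E F(v).$$
This is the Lovász extension. We have $\mathbb Ev=x$, and $v$ takes at most $K+1$ values, which form a chain. Using the same $\theta$ at two points shows, by (1), that $\bar F$ is monotone and $\ell_1$-nonexpansive.

Let $\eta=1/(K+2)$, $\gamma=\eta/(2KM)$ and $f=(1-\gamma)\bar F+\gamma M\mathbf 1$. Since $f$ is a monotone contraction and $f(c^*)\ge c^*$, its fixed point $x_\gamma$ satisfies $x_\gamma\ge c^*$. After rescaling, the cited theorem finds $x$ with $\|f(x)-x\|_1\le\eta\gamma/2$ within the stated budget. Then
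$$\|x-x_\gamma\|_1\le\eta,\qquad\|\bar F(x)-x\|_1\le\eta.$$
In particular, $\Pr(v\not\ge c^*)\le\sum_k(c^*_k-x_k)^+\le\eta$.

It remains to round exactly. As $\theta$ grows, each fractional coordinate of $x$ is rounded up once. Fix this order, breaking ties arbitrarily. If raising coordinate $k$ changes $F$ by $e_l$, draw an edge $k\to l$. With $\chi_k=v_k-\lfloor x_k\rfloor$, the residual is
$$z:=F(v)-v=F(\lfloor x\rfloor)-\lfloor x\rfloor-\sum_k\chi_ke_k+\sum_{k\to l}\chi_ke_l.$$

Every vertex has at most one outgoing edge. Delete the edges on cycles, including loops. Let $\mathcal T_k$ consist of $k$ and the vertices with a path to $k$ in the remaining forest, and put $y_k=\sum_{l\in\mathcal T_k}z_l$. Up to an integer constant, $y_k$ equals $-\chi_k$ if $k$ is on no cycle, and $\chi_{k'}-\chi_k$ if $k$ has predecessor $k'$ on a cycle.

The events $\{\chi_k=1\}$ are nested, so $y_k$ takes at most two consecutive integer values. It therefore never takes both signs, and
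$$\Pr(y_k\ne0)\le|\mathbb Ey_k|\le\|\mathbb Ez\|_1\le\eta.$$
Since $(K+1)\eta<1$, some value of $v$ has $v\ge c^*$ and all $y_k=0$. Induction from the leaves gives $z=0$, so $v=c^*$. We return the greatest fixed point among the values of $v$. ∎

## 3 COMMUNICATION

We now show how agents can solve a sub-market. Each round below concerns one designated arm. An agent who is not told to pull it pulls another arm and ignores the outcome. Agents learn whether they belong to $D_k$ by all pulling $k$ once.

Some agents are never rejected and cannot receive any message. For this reason, all procedures follow a fixed schedule. Where a procedure chooses an arm or may stop early, we reserve a slot for every arm and pad to the maximum length.

Let $\lambda=\lceil C\log(KM)\rceil$ for a sufficiently large absolute constant $C$. Put $I=\lceil\log_2(LM)\rceil$ and $n=\lambda(I+1)=O(\lambda^2)$.

**Definition 3 (Gate).** *Arm $k$ has gates $1,\dots,n$, divided into consecutive blocks $0,\dots,I$ of $\lambda$ gates each. For each gate in block $i$, every member of $D_k$ draws and stores $L$ private bits, each equal to one with probability $2^{i-I}$. The size $g_t$ of gate $t$ is its total number of ones.*

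*Running the gate on a set $X$ disjoint from $D_k$ takes $L$ rounds. In round $u$, each member of $D_k$ pulls $k$ unless her $u$-th bit is one. Each member of $X$ pulls $k$ until she is accepted once, in which case she passes.*

Exactly the top $\min\{g_t,|X|\}$ members of $X$ pass. Nobody knows $g_t$ initially, but it is the same at every use.

**Lemma 5.** *With probability at least $7/8$, the gate sizes of every arm contain a subsequence $h_1,\dots,h_q$ of positive integers with*
$$h_a\le1+\sum_{b<a}h_b\ \text{ for all }a,\qquad\sum_ah_a\ge M.\tag{2}$$

*Proof.* Sizes in block $i$ are independent binomials with mean $\nu_i=LS_k2^{i-I}$. Since $\nu_0\le1$ and $\nu_I\ge M$, some block $i_0$ has $\nu_{i_0}\in(1/2,1]$.

Call a gate of block $i_0$ useful if its size is one. This has probability at least $1/(2e)$. Call a gate of a later block $i$ useful if its size is in $[\nu_i/2,4\nu_i]$. This has probability at least $1/4$, because the binomial median is at least $\lfloor\nu_i\rfloor$ and Markov's inequality bounds the upper tail by $1/4$.

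By Chernoff and union bounds, with probability at least $7/8$ all these blocks, on all arms, contain sixteen useful gates. Keep sixteen from each. Those from block $i$ have total size at least $8\nu_i$, which bounds each useful size in block $i+1$. This gives (2). ∎

Assume (2) for the rest of the section.

**Lemma 6 (Broadcast).** *Let $Y$ be a set of listeners disjoint from $D_k$. Let $Z$ be a possibly empty set of senders, all ranked by $k$ above all of $Y$. If each agent knows her own role, then in $O(nL)$ rounds every listener learns whether $Z$ is empty.*

*Proof.* First, $(D_k\setminus Z)\cup Y$ pulls $k$, and accepted listeners become *informed*. Then each gate, in increasing order, is run twice: on $X=Y\cup(Z\setminus D_k)$, and on the uninformed listeners alone. A listener who passes only the second run becomes informed.

If $Z$ is empty, no listener is accepted at the start and the two runs always agree. So nobody is informed.

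Otherwise, let $p$ be the length of the longest initial segment of $X$ consisting of senders and informed listeners. After the first round $p\ge1$, whether or not $Z$ meets $D_k$. A gate of size $g\le p$ passes no uninformed listener in its first run. Its second run passes the first $g$ of them, or all if there are fewer. Hence $p$ grows by at least $g$ or everyone is informed. By (2), everyone is eventually informed. ∎

Gates also locate exact positions. Let $X$ be disjoint from $D_k$, and let $0\le x\le|X|$ be an integer. A *greedy pass* starts with $P=\emptyset$ and treats the gates in decreasing order. It runs the current gate on $X\setminus P$ and forms $P'$ by adding those who pass to $P$. It keeps $P'$ if $|P'|\le x$, and otherwise retains $P$.

**Lemma 7.** *A greedy pass ends with the first $x$ members of $X$.*

*Proof.* We show that the deficit $x-|P|$ is at most the sum of the $h_a$ not yet treated. This holds initially, and the deficit never increases. If the step for $h_a$ is kept, the deficit falls by $h_a$ or to zero. If it is discarded, the deficit is at most $h_a-1\le\sum_{b<a}h_b$. ∎

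Broadcasts only travel down a ranking. We next find a group that can speak to all active agents, which plays the role of the outer closed circle in [22, 23]. Fix a state with $N\ne\emptyset$. Assume that every agent knows what she holds and whether she is active, and that each active agent knows which sets $V_k$ and $Q_k$ contain her.

**Definition 4 (Audible set).** *A set $B\subseteq N$ is audible if agents know whether they belong to it, and all of $N$ can learn the OR of any bits held by $B$ using at most $5K^2$ broadcasts. This operation is a poll.*

**Lemma 8.** *Using $O(K^2)$ broadcasts, the agents of $N$ either agree on a non-empty set $B_0=V_k$ that can be polled with $2K$ broadcasts, or all give up. They do not give up if each active agent lies outside some non-empty $V_l$.*

*Proof.* Let channel $l$ be the broadcast on arm $l$ with listeners $N\setminus V_l$ and senders from $V_l$. Test each arm $k$ in three stages.

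1. All members of $V_k$ send on channel $k$.
2. On each channel $l$, the members of $V_l$ who heard a signal in stage 1 send. An agent is *reached* if she hears a signal in either stage.
3. On each channel $l$, the unreached members of $V_l$ send.

An agent approves $k$ if she is reached and hears nothing in stage 3. If everyone is reached, everyone approves. Suppose instead that $j$ is unreached. Any reached agent heard a signal on some channel $l$. Since $j$ did not hear it, $j\in V_l$, and so that agent hears $j$ in stage 3. Thus nobody approves.

The agents choose the first approved $k$, if there is one. Its set $V_k$ is non-empty, since someone was reached. To poll it, repeat stages 1 and 2, with only the agents holding a one sending initially. Listeners cannot distinguish one sender from many, so either everyone hears a signal or nobody does.

For the last claim, take $V_k$ inclusion-minimal among the non-empty sets. Stage 1 reaches $N\setminus V_k$. For $j\in V_k$, choose a non-empty $V_l$ not containing $j$. Minimality gives $V_l\not\subseteq V_k$, so channel $l$ has a sender in stage 2 and reaches $j$. ∎

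**Lemma 9.** *Given $B_0$ from Lemma 8, in $O(LK^6\lambda^6)$ rounds each agent of $N$ learns her offers under $U(c^*)$ and the sets $\mathcal C_0,\dots,\mathcal C_R$. Inactive agents need not receive any message.*

*Proof.* **Levels.** Suppose $B_r$ is audible. For each arm $k$, poll whether $B_r\cap Q_k$ is empty. If it is not, make a greedy pass on $Q_k$, with $x$ the number of its members above the lowest member of $B_r\cap Q_k$. The test $|P'|\le x$ means $B_r\cap Q_k\not\subseteq P'$, so it is a poll. The result, together with $V_k$, is $P_{k,r}$.

To poll $B_{r+1}$, broadcast from each such $P_{k,r}$ to $Q_k\setminus P_{k,r}$. The listeners include a member of $B_r$, so a poll of $B_r$ finishes the task. Each level adds $K$ broadcasts. Hence $B_0,\dots,B_{R+1}$ are audible, and so are the windows $W_k=Q_k\cap(P_{k,R}\cup B_R)$.

**Exact counting.** Fix $k$ and put $\hat g_t=\min\{g_t,w_k\}$. To count $X\subseteq W_k$, first poll whether it is empty. If not, make a greedy pass with $x=|X|-1$, polling whether $X\not\subseteq P'$. All of $N$ learns the set $G(X)$ of kept gates. Each of them passed exactly $g_t<|X|$ agents, so
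$$|X|=1+\sum_{t\in G(X)}\hat g_t.\tag{3}$$
Apply this first to the set that passes gate $u$ from $W_k$, for every $u$. That set has size $\hat g_u$. So either $\hat g_u=0$ is detected, or (3) expresses $\hat g_u$ through strictly smaller sizes. These equations are acyclic and determine every $\hat g_u$.

From then on, (3) counts any subset of $W_k$, including $W_k$ itself. A greedy pass can also select the first $c_k$ members of $W_k$, since $|P'|=\min\{w_k,|P|+\hat g_t\}$ is now known to all of $N$.

**Evaluating $F(c)$.** After these selections, each active agent knows what she holds under $U(c)$. Of the holders of $k$, let $a_k$ lie in $U_k$ and $b_k$ lie in $W_k$. Then $a_k\le S_k$, $b_k\le c_k$ and $d_k(U(c))=a_k+b_k$.

In one round, the $a_k$ holders and all of $W_k$ pull $k$. Inactive holders can do so on schedule, since their holdings do not depend on $c$. Exactly $u_k=\min\{w_k,S_k-a_k\}$ members of $W_k$ are accepted. Counting $u_k$ and $b_k$ gives
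$$F_k(c)=\min\{w_k,\;u_k+c_k-b_k\}.$$

All agents of $N$ can therefore run the same deterministic algorithm from Lemma 4. They select the offers $U(c^*)$ and find the sets $\mathcal C_r$ with $O(K^2)$ polls.

**Cost.** A greedy pass with polls takes $O(K^2n^2L)$ rounds. We use $O(K^2)$ passes for levels, $O(Kn)$ for gate sizes, and $O(K^4\lambda)$ for evaluations. ∎

## 4 ALGORITHM

SONAR has three phases. Its failure parameter is $\delta\in(0,1/2]$.

- **Exploration.** Agents sample arms at random and rank them by empirical mean, as specified in the proof of Theorem 2. This phase is omitted when rankings are known.
- **Clearing.** Agents perform $\lceil8\ln(2/\delta)\rceil$ independent runs of the procedure below. Each agent keeps her most frequent output.
- **Exploitation.** Each agent pulls the arm she kept, or arm 1 if her output was to be unmatched.

A run starts with fresh gates, with $U_k=D_k$, and with all arms open. Let $s_k$ be the *residual capacity* of arm $k$, that is, $S_k$ minus its number of inactive holders.

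The basic operation, Offer($k$), takes one round. The holders of $k$ and the members of $Q_k$ pull $k$, and $U_k$ is extended by the accepted members of $Q_k$. There are at most $S_k-d_k(U)$ of these, so feasibility is preserved. If anyone is rejected, the number of accepted agents who were active equals the value of $s_k$ before the round.

A run consists of $J=K(\lceil32K\ln M\rceil+1)+1$ epochs, after which each agent outputs what she holds. An epoch has three steps.

1. **Estimate.** For each $k$ in turn, perform Offer($k$). Let $A_k$ be the accepted agents who were active before it. For $i=0,\dots,\lceil\log_2M\rceil$, make $\lambda$ broadcasts to the remaining queue, with each member of $A_k$ sending independently with probability $2^{-i}$. If there are listeners and they hear nothing for $i=0$, they close $k$. Otherwise they record the largest $2^i$ for which at least half the broadcasts carried a signal. Call it $\hat s_k$.
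2. **Offer in order.** For $i$ decreasing from $\lceil\log_2M\rceil$ to $0$, devote one round to each arm $k$. Its holders always pull it, and its queue pulls it if $\hat s_k=2^i$. This performs Offer on the arms in decreasing order of their estimates.
3. **Solve a sub-market.** Apply Lemma 8 to the current active set. Unless the agents give up, apply Lemma 9 and adopt $U(c^*)$. Close every $\mathcal C_r$ with $r\le R-2$ and $\mathcal C_r=\mathcal C_{r+2}$.

If (2) fails and an agent's observations become inconsistent, she acts arbitrarily until the run ends.

**Theorem 1.** *Suppose every agent knows her ranking of the arms. In every market of Section 2, the clearing phase lasts*
$$O\big(LK^8\log^7(KM)\log(1/\delta)\big)$$
*rounds. With probability at least $1-\delta$, the market plays $m^*$ in every later round.*

*Proof.* Consider one run, and condition on gates satisfying (2).

**The state is valid.** Offers preserve a state by Lemma 1(c). An arm closed in Step 1 is full of inactive agents, so Lemma 1(b) justifies closing it. Lemma 3(a) justifies the closures in Step 3.

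Active agents learn their new offers, and the queue of an arm learns when it closes. An agent who already has an offer from an arm need not know whether it is open. Thus the knowledge assumed in Section 3 is maintained.

**The estimates are accurate.** Let $a=|A_k|\ge1$. A broadcast carries a signal with probability at least $1-1/e$ if $2^i\le a$, and at most $1/4$ if $2^i\ge4a$. By Hoeffding's inequality and a union bound, with probability at least $7/8$ every estimate in the run satisfies
$$|A_k|/2<\hat s_k<4|A_k|.\tag{4}$$
Assume this, and put $\varepsilon=1/(32K)$.

**Every epoch makes progress.** We claim that an epoch ending with an active agent either closes an arm or reduces some $s_k$ by more than an $\varepsilon$ fraction.

Suppose not, and let $\sigma_k$ be the value of $s_k$ at the start of the epoch. Targets do not change during the epoch. An agent becomes inactive exactly when her target makes her an offer, and at most $\varepsilon\sigma_k$ agents do so at arm $k$.

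Let $N$ and $V_k$ refer to the start of Step 3, and let $k$ be the target of some agent in $N$. She was rejected by Offer($k$) in both earlier steps. Since $k$ was not closed, $\sigma_k\ge1$. In Step 2, Offer($k$) accepted at least $(1-\varepsilon)\sigma_k$ active agents, all of whom then belonged to $U_k$.

Those missing from $V_k$ became inactive at $k$ or at an arm that came later in Step 2. For each such arm $l$, (4) gives
$$(1-\varepsilon)\sigma_l\le|A_l|<2\hat s_l\le2\hat s_k<8|A_k|\le8\sigma_k.$$
So $\sigma_l\le9\sigma_k$, and therefore
$$|V_k|\ge(1-\varepsilon-9K\varepsilon)\sigma_k\ge\sigma_k/2>0.\tag{5}$$

Each active agent lies outside the set $V_k$ of her target. By (5) and Lemma 8, the agents do not give up. No arm closes, so Lemma 3(b) shows that every agent of $B_K$ obtains her target.

Let $\Gamma_r$ be the set of targets of $B_r$. These sets are non-empty and increasing, so $\Gamma_r=\Gamma_{r+1}$ for some $r\le K-1$. Choose $k\in\Gamma_r$ with the largest $\sigma_k$. Since $B_r$ meets $Q_k$, we have $V_k\subseteq B_{r+1}\subseteq B_K$. All agents of $V_k$ therefore become inactive at arms of $\Gamma_r$. By (5), some $l\in\Gamma_r$ receives at least $\sigma_k/(2K)>\varepsilon\sigma_l$ of them. This contradiction proves the claim.

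**The run succeeds.** Each $s_k$ is a non-increasing integer between $0$ and $M$. It can fall by more than an $\varepsilon$ fraction at most $\lceil\varepsilon^{-1}\ln M\rceil$ times, and each arm closes at most once. After $J$ epochs nobody is active. By Lemma 1(b), the outputs form $m^*$.

A run thus succeeds with probability at least $3/4$. By Hoeffding's inequality, a strict majority of the runs succeed with probability at least $1-\delta/2$. Every agent then keeps her assignment in $m^*$. By stability, arm 1 rejects the unmatched agents.

Steps 1 and 2 take $O(LK\lambda^4)$ rounds, and Step 3 takes $O(LK^6\lambda^6)$. Multiplying by $J=O(K^2\lambda)$ and by the number of runs gives the bound. ∎

The same guarantee carries over to competing bandits.

**Theorem 2.** *Suppose the means are unknown, and the agents are given a number $\Delta>0$ that is at most the gap. With probability at least $1-\delta$, SONAR plays $m^*$ in every round after*
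$$\tau=O\left(\frac{\max\{K,L\}\log(KM/\delta)}{\Delta^2}+LK^8\log^7(KM)\log\frac1\delta\right).$$
*For a known horizon $T\ge2$, taking $\delta=1/T$ gives $Reg^*(T,j)\le Mis(T)\le\tau+1$ for every agent $j$.*

*Proof.* Put $\Lambda=\max\{K,L\}$ and $n_0=\lceil2\Delta^{-2}\ln(8KM/\delta)\rceil$. Split the arms into two non-empty groups, and devote $16\Lambda n_0$ rounds to each group. In such a round, an agent pulls each arm of the group with probability $1/(2\Lambda)$. Otherwise she pulls an arm of the other group and discards the result. She ranks arms by the means of their first $n_0$ samples, resolving ties and missing data arbitrarily.

When she samples arm $k$, the expected number of competitors is at most $M/(2L)\le S_k/2$. By Markov's inequality she is accepted with probability at least $1/2$. So each round devoted to its group independently gives her a sample of $k$ with probability at least $1/(4\Lambda)$.

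By Chernoff's bound, she collects fewer than $n_0$ samples with probability at most $e^{-n_0}$. Her estimate errs by at least $\Delta/2$ with probability at most $2e^{-n_0\Delta^2/2}$. Summing over agents and arms, all rankings are correct with probability at least $1-\delta/2$. The clearing phase fails with probability at most $\delta/2$, as shown above. ∎

If $\Delta$ exceeds the true gap, the same argument gives a stable matching for the empirical rankings. With probability at least $1-\delta$, no agent then gains $\Delta$ or more from a blocking pair.

## 5 LOWER BOUNDS

Theorem 2 depends on $L$ and uses a gap bound. We show that both are needed. The argument follows the change-of-measure approach to competing bandits in [19].

**Theorem 3.** *Consider two arms, Bernoulli rewards and $0<\Delta\le1/4$.*

*(a) Let $S_2=M$ and $\delta<1/4$. Suppose an algorithm, even a centralized one, plays $m^*$ in round $\tau$ with probability at least $1-\delta$ whenever the gap is at least $\Delta$. Then*
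$$\tau\ge\frac{L\ln(1/(4\delta))}{32\Delta^2}.$$

*(b) Let $S_1=S_2=M/2\ge2$. Suppose a decentralized algorithm with only own feedback, and no prior information about the means, has $Reg^*(T,j)=O(\log T)$ for every agent on every instance. Then there is a constant $\beta$, depending only on the algorithm and $M$, such that for each $\Delta$ some instance with gap $\Delta$ has an agent $j$ with*
$$\liminf_{T\to\infty}\frac{Reg^*(T,j)}{\ln T}\ge\frac{M-2}{64\Delta^2}-\beta.$$

*Proof.* Suppose agent $j$ has means $(1/2-\Delta,1/2)$. Her *alternative instance* changes only $\mu_{j1}$, to $1/2+\Delta$. Let $n_j$ count her acceptances at arm 1. Each contributes at most $16\Delta^2$ to the relative entropy between the two instances. The Bretagnolle–Huber inequality [16, Theorem 14.2] gives, for every event $E$,
$$\Pr(E)+\Pr\nolimits'(E^c)\ge\tfrac12\exp(-16\Delta^2\,\mathbb En_j),\tag{6}$$
where the prime denotes the alternative.

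(a) Give every agent these means, so $m^*$ assigns everyone to arm 2. In the alternative for $j$, it assigns her to arm 1. Apply (6) to the event that arm 1 accepts her in round $\tau$. This gives $\mathbb En_j\ge\ln(1/(4\delta))/(16\Delta^2)$. Now use $\sum_jn_j\le S_1\tau$ and $M/S_1\ge L/2$.

(b) Write $S=M/2$, and let both arms rank $1\succ2\succ\dots\succ M$. Assign the following means.

| Agents | Means on arms 1 and 2 |
|---|---|
| $1,\dots,S-1$ and $M$ | $(3/4,\,1/4)$ |
| $S$ | $(1/4,\,3/4)$ |
| $S+1,\dots,M-1$ | $(1/2-\Delta,\,1/2)$ |

Everyone receives her first choice in $m^*$.

For $S<j<M$, agent $j$ has regret at least $\Delta\,\mathbb En_j$. In her alternative, her stable arm is arm 1, and her regret is at least $\Delta\,\mathbb E'(T-n_j)$. By Markov's inequality, the left side of (6) for $E=\{n_j>T/2\}$ is $O(\log T/T)$. Hence
$$\mathbb En_j\ge(1-o(1))\frac{\ln T}{16\Delta^2}.$$

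Agents $1,\dots,S-1$ are never rejected, so their behavior does not depend on $\Delta$. Each of their pulls of arm 2 costs regret $1/2$. Their expected total number of such pulls is therefore at most $2\beta\ln T$ for large $T$, with $\beta$ independent of $\Delta$.

Arm 1 has only $S$ seats. Counting them shows that the expected number of rounds in which it does not accept agent $M$ is at least
$$\sum_{S<j<M}\mathbb En_j-2\beta\ln T.$$
Each such round costs her at least $1/2$, which proves the claim. ∎

Part (b) shows that the factor $M$ in the regret bound of [22] cannot be removed without information about the gap, even when $K=L=2$.

## 6 CONCLUSION

With few arms and few districts, anonymous agents who follow a common protocol can reach the exact outcome of deferred acceptance in time polylogarithmic in their number. They need no feedback beyond their own acceptances and rejections. Given a gap bound, the same holds when preferences must be learned, whereas without one a linear factor returns to logarithmic regret.

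We have not optimized the exponents or considered strategic agents. It also remains open whether the factor $L$ can be removed when preferences are known.
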